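\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{propos}{Proposition}
\newtheorem{corol}{Corollary}
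\newtheorem{prob}{Problem}
\newtheorem{defini}{Definition}
\newtheorem{assump}{Assumption}

\title{Global Optimality and VCG Payments from Sampled Finite-Averaging of AIMD for Nonconvex Resource Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a social choice problem in which agents with private costs divide several resources, and the only message is a broadcast bit announcing that a resource is at capacity. The additive-increase and multiplicative-decrease (AIMD) algorithm is designed for this setting, but its known optimality guarantees need convex costs and truthful agents. We make two local changes to finite-averaging AIMD: each agent estimates its window average from sparse Poisson samples, and it gives its marginal cost a small weight in the drop probability. For smooth costs, convex or not, and window size $T$, we prove that the long-run distribution of the window averages is within $O(T^{-1/7})$ of the Gibbs distribution of the social cost, measured on smooth test functions. This holds from every initial state, without synchronizing the resources. We then let the window grow on a fixed schedule, with each agent smoothing its own cost. For all non-negative lower semicontinuous costs with a finite optimum, the empirical distribution of the window averages almost surely concentrates on the global minimizers, and the long-term averages converge to the minimizer when it is unique. In the same run, each agent computes from its own cost and allocations a charge that approaches its Vickrey--Clarke--Groves (VCG) payment. Hence, in the limit, no agent gains by running the algorithm with a false cost. The guarantees are asymptotic; our bound on the excess cost for smooth costs decays only logarithmically in $T$.
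\end{abstract}

\section{Introduction}
A basic task in utilitarian social choice is to divide several resources of fixed capacity so that the sum of the agents' private costs is as small as possible. Wirth et al.\ \cite{Wirth2019} showed that, for one resource and strictly convex costs, this can be done with no communication except a broadcast bit announcing that the resource is exhausted. Alam et al.\ \cite{Alam2018} extended the algorithm to several resources. In \cite{Alam2020}, which is our starting point, the version in which agents average over a finite window is modeled as a Markov chain, with the expectation that its invariant measure lies near the optimum for long windows. Ferraro et al.\ \cite{Ferraro2022} corrected the contraction argument of \cite{Alam2020} by forcing the resources to synchronize, and averaging over the whole past is studied in \cite{Alam2021}. These works do not identify the long-run distribution of finite averaging. Their optimality results rest on convexity, which excludes set-up costs, economies of scale, and indivisible goods. Moreover, as noted in \cite{Alam2020}, the algorithm is not strategyproof. In this paper, we show that a variant of finite averaging, using the same capacity bits, has an explicit limiting distribution and attains the global optimum and truthful payments in the limit.

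As background, the algorithm is a randomized form of {\em additive-increase and multiplicative-decrease (AIMD)} \cite{Chiu1989}. Demands grow linearly until a resource is exhausted, and each agent then cuts its demand with a probability that depends on its own cost and average allocation. The standard route to global optimality is annealing, in which one samples a Gibbs distribution at decreasing temperature \cite{Gelfand1991}. Distributed versions such as \cite{Swenson2019} exchange messages between agents, while the payoff-based rule of \cite{Marden2014} avoids messages but treats finite games. In mechanism design, the Gibbs distribution is the {\em exponential mechanism} \cite{McSherry2007}. Huang and Kannan \cite{Huang2012} found payments that make it truthful and observed that its zero-temperature limit is the {\em Vickrey--Clarke--Groves (VCG)} mechanism \cite{Clarke1971}, \cite{Groves1973}. Their payments are computed by a center that knows all the costs. Payments obtained from a single run of an allocation rule are studied in \cite{Babaioff2015}, and distributed implementations of VCG by message passing in \cite{Tanaka2013}.

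Our main contribution is to show that finite-averaging AIMD becomes a Gibbs sampler after two local changes. The exact window average is replaced by an estimate from sparse Poisson samples, and the marginal cost receives a small weight in the drop probability. For costs with six bounded derivatives and window size $T$, the long-run distribution of the window averages then matches the Gibbs distribution of the social cost up to $O(T^{-1/7})$ on smooth test functions (Theorem \ref{thm:gibbs}). With growing windows and locally smoothed costs, the algorithm almost surely concentrates on the {\em global} minimizers, for all non-negative lower semicontinuous costs with a finite optimum (Theorem \ref{thm:main}). The fluctuations of an agent's own allocation also determine its VCG payment. The limit is therefore strategyproof, where an agent's strategy is the cost with which it runs the algorithm (Corollary \ref{cor:truth}). To our knowledge, these are the first such guarantees for AIMD.

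The idea is to view the samples in the window as a population. AIMD gives each agent a share roughly inversely proportional to its drop probability, so an agent with more samples tends to gain more, with a small bias against high marginal cost. This resembles a Wright--Fisher population with mutation and selection, whose equilibrium is given by Wright's formula \cite{Ethier1986}, \cite{Aurell2019}. The proof uses the generator form of Stein's method \cite{Barbour1990}, which was applied to neutral population models in \cite{Gan2017}. The new work lies in controlling the AIMD oscillations, the delay caused by the sliding window, and the unsynchronized clocks of the resources. We neither use nor prove uniqueness of the invariant measure.

\section{Problem formulation}
There are $n\ge2$ agents and $m\ge1$ divisible resources $\mathcal{R}^1,\ldots,\mathcal{R}^m$. We choose units in which every capacity equals one.

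\subsection{Notation and assumptions}
Agents are indexed by $i\in\underline{n}\triangleq\{1,\ldots,n\}$ and resources by $j\in\underline{m}$. The vector of ones in $\R^n$ is $\be$, the entrywise product is $\circ$, and $|\cdot|$ is the Euclidean norm. Let $\Sigma\triangleq\{\bx\in\R^n_+ : \be\cdot\bx=1\}$. The feasible allocations form the set $\cY\triangleq\Sigma^m$. For $\by\in\cY$, the division of $\mathcal{R}^j$ is $\by^j\in\Sigma$, and the bundle of agent $i$ is $\by_i\in[0,1]^m$. Agent $i$ has a cost function $f_i$, and we put
\[
F(\by)\triangleq\sum_{i=1}^n f_i(\by_i),\qquad F_{-i}(\by)\triangleq\sum_{i'\ne i}f_{i'}(\by_{i'}).
\]
We write $\mu(h)$ for $\int h\,d\mu$, and we regard $f_i$ as a function of $\by$ when convenient.

\begin{assump}[Cost function]\label{ass}
Each $f_i:[0,1]^m\to[0,\infty]$ is lower semicontinuous, and $F$ is finite at some point of $\cY$.
\end{assump}

No convexity, monotonicity, or continuity is required. For instance, costs that are infinite outside $\{0,1\}^m$ describe a combinatorial auction of $m$ indivisible items.

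\begin{prob}[Optimization problem]\label{prob}
Minimize $F(\by)$ subject to $\by\in\cY$.
\end{prob}

Under Assumption \ref{ass}, the minimum $F^*$ is attained on a non-empty compact set $\cY^*$. For a function $h$ on a Euclidean space or an orthant, let $\norm{h}_r$ be its $C^r$ norm, that is, the largest supremum norm of its partial derivatives of orders $0,\ldots,r$.

\begin{defini}[Gibbs distribution]
We call the costs {\em smooth} if $f_i:\R^m\to\R$ and $\norm{f_i}_6<\infty$ for all $i$. For smooth costs and $\theta>0$, let
\[
\pi_\theta(d\by)\triangleq\frac{e^{-\theta F(\by)}\,d\by}{\int_{\cY}e^{-\theta F(\by')}\,d\by'},\qquad \osc F\triangleq\max_{\cY}F-\min_{\cY}F,
\]
where $d\by$ is the uniform probability measure on $\cY$.
\end{defini}

\begin{defini}[VCG outcome]\label{def:vcg}
A {\em VCG outcome} is a probability measure $\mu$ on $\cY^*$, which breaks ties, together with the payments $c_i=\mu(F_{-i})-\min_{\cY}F_{-i}$, for $i\in\underline{n}$.
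\end{defini}

We seek an AIMD algorithm, driven by capacity signals alone, such that
\begin{itemize}
\item[(i)] for smooth costs and a long fixed window, the long-run distribution of the window averages is close to $\pi_\theta$, and,
\item[(ii)] under Assumption \ref{ass} and with growing windows, almost surely every limit of the allocations and of locally computed charges is a VCG outcome. In particular, the limit solves Problem \ref{prob}.
\end{itemize}

\section{Multi-resource allocation algorithm}\label{sec:alg}
The two AIMD phases are those of \cite{Alam2020}. Fix $\alpha^j>0$ and $\beta^j\in(0,1)$, and put $\gamma^j\triangleq1-\beta^j$. Every demand for $\mathcal{R}^j$ grows at rate $\alpha^j$ until the total is one. This is a {\em capacity event}, and it is announced by one bit. Let $t^j_\ell$ be the time of event $\ell=0,1,\ldots$ of $\mathcal{R}^j$, and let $\bx^j(\ell)\in\Sigma$ be the allocation at that time. Agent $i$ draws $b_i^j(\ell)\in\{0,1\}$ and multiplies its demand by $\beta^j$ if $b_i^j(\ell)=1$. Thus,
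\begin{equation}\label{eq:aimd}
\begin{aligned}
x_i^j(\ell+1)&=x_i^j(\ell)-\gamma^jb_i^j(\ell)x_i^j(\ell)+\alpha^j(t^j_{\ell+1}-t^j_\ell),\\
\alpha^j(t^j_{\ell+1}-t^j_\ell)&=\frac{\gamma^j}{n}\sum_{i=1}^nb_i^j(\ell)x_i^j(\ell).
\end{aligned}
\end{equation}
If nobody backs off, the signal is repeated at once, as in the matrix model of \cite{Alam2020}. Repeated signals count as events.

We number the events of all resources together by {\em steps} $k=0,1,\ldots$. Let $\ell^j(k)$ be the number of events of $\mathcal{R}^j$ before step $k$. Step $k$ belongs to the resource $J_k$ with the smallest {\em pending time} $t^j_{\ell^j(k)}$, and ties go to the smallest index. For an integer window size $T\ge2$, the window averages are
\[
\overline{\bx}^j(\ell)\triangleq\frac1T\sum_{r=\ell-T}^{\ell-1}\bx^j(r),\qquad \bX(k)\triangleq\big(\overline{\bx}^j(\ell^j(k))\big)_{j\in\underline{m}}\in\cY .
\]

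We first describe the {\em fixed-window algorithm}, for smooth costs and a parameter $\theta>0$. Put
\[
N\triangleq T^{1/3},\qquad q\triangleq N/T=N^{-2}.
\]
At event $\ell$ of $\mathcal{R}^j$, agent $i$ records a sample $s_i^j(\ell)$, drawn from the Poisson distribution with mean $qx_i^j(\ell)$. At step $k$ it estimates its window averages by
\[
\widehat x_i^j\triangleq\frac{S_i^j(\ell^j(k))+1}{N},\qquad\text{where }S_i^j(\ell)\triangleq\sum_{r=\ell-T}^{\ell-1}s_i^j(r).
\]
For $j=J_k$, it backs off with the {\em drop probability}
\begin{equation}\label{eq:drop}
\lambda_i^j\triangleq\frac1{2N}\,\frac{1+g_i^j/N}{\widehat x_i^j},\qquad g_i^j\triangleq\theta\,\nabla_jf_i(\widehat x_i^1,\ldots,\widehat x_i^m).
\end{equation}
Here $g_i^j$ is truncated to $[-N/2,N/2]$, so that $1/(4(S_i^j+1))\le\lambda_i^j\le3/(4(S_i^j+1))$. Given the past, all draws at a step are independent. Apart from the truncation, \eqref{eq:drop} is the rule of \cite{Alam2018} with normalization factor $1/(2N)$, evaluated at the estimated averages, for the cost $\sum_jy_i^j+\theta f_i(\by_i)/N$. This change of cost leaves $\cY^*$ unchanged.

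The {\em growing-window algorithm} applies to costs satisfying Assumption \ref{ass}. It runs in epochs $T=3,4,\ldots$, and epoch $T$ lasts $T^3$ steps. Every agent hears every signal, so it can keep this schedule by counting. Let $\theta_T\triangleq(\log T)^{1/13}$. Agent $i$ forms
\begin{equation}\label{eq:smooth}
\underline f_{i,T}(\by_i)\triangleq\min\Big\{\theta_T,\ \inf_{\by_i'\in[0,1]^m}\big(f_i(\by_i')+\theta_T|\by_i-\by_i'|\big)\Big\},\qquad \by_i\in\R^m.
\end{equation}
It obtains $f_{i,T}$ by convolving $\underline f_{i,T}$ with a fixed smooth probability density, rescaled to be supported in the ball of radius $\theta_T^{-2}$ about zero. In epoch $T$, the agents erase their old samples and run the fixed-window algorithm with $T$, $\theta_T$, and $f_{i,T}$. Let $\mu_T$ be the empirical distribution of $\bX(k)$ over the steps of epoch $T$. The {\em charge} of agent $i$ for this epoch is
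\begin{equation}\label{eq:charge}
c_{i,T}\triangleq\frac1{\theta_T}\log\mu_T\big(e^{\theta_Tf_{i,T}}\big)-\mu_T(f_{i,T}).
\end{equation}
It depends only on the cost and the allocations of agent $i$, and it is non-negative by Jensen's inequality.

\section{AIMD matrix for multiple resources}
In this section and the next, we study the fixed-window algorithm. Equation \eqref{eq:aimd} reads $\bx^j(\ell+1)=\mathbf{A}^j(\ell)\bx^j(\ell)$, with the column stochastic AIMD matrix
\begin{equation}\label{eq:matrix}
\mathbf{A}^j(\ell)=I-\gamma^j\Big(I-\frac1n\be\be^\top\Big)\diag\big(\bb^j(\ell)\big).
\end{equation}
Let $\overline t\triangleq\max_j1/(n\alpha^j)$. An {\em initial state} consists of arbitrary $\bx^j(r)\in\Sigma$ for $-T\le r\le0$, arbitrary non-negative integer vectors $\bs^j(r)$ for $-T\le r<0$, and pending times $t_0^j$ that differ by at most $\overline t$. The last condition holds whenever all resources start together at or below capacity. Since $t^j_{\ell+1}-t^j_\ell\le\overline t$, it persists at every step. The allocations and samples in the windows, the pending allocations, and the differences of the pending times form a homogeneous Markov chain.

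We now fix a resource and drop the superscript $j$. Since $\be\cdot\bx(\ell)=1$, the totals $\be\cdot\bs(\ell)$, $\ell\ge0$, are independent Poisson variables with mean $q$. Hence
\[
R(\ell)\triangleq\be\cdot\bS(\ell)\quad\text{is Poisson with mean $N$, for }\ell\ge T.
\]
If a resource has infinitely many events, then almost surely $R(\ell)=0$ infinitely often. At each such event, all agents back off with probability at least $4^{-n}$, and time then advances by $\gamma/(n\alpha)$. So $t_\ell\to\infty$ almost surely. As the pending times stay within $\overline t$ of each other, every resource has infinitely many events.

Let $\sigma(\ell)$ be the step at which event $\ell$ occurs. It is a stopping time, because $J_k$ is determined by the draws before step $k$. Let $\cG_\ell$ be the history of all resources before the draws at step $\sigma(\ell)$. We write $\Delta\bx(\ell)=\bx(\ell+1)-\bx(\ell)$, and likewise for other sequences. At index $\ell$, define
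\begin{gather*}
\bu\triangleq\frac{\bS+\be}{R+n}\in\Sigma,\qquad \bz\triangleq\frac{\bS}{N},\qquad \rho\triangleq\frac RN-1,\qquad \bd\triangleq\bs-q\bx,\\
P\triangleq\frac{2(R+n)}{\gamma}\big(\diag(\bu)-\bu\bu^\top\big).
\end{gather*}
The $\bd(\ell)$ are martingale differences with conditional covariance $q\diag(\bx(\ell))$.

\begin{lem}[AIMD identity]\label{lem:id}
At every index $\ell\ge0$,
\begin{align}
\bx-\bu&=-\frac1N\big(\bg\circ\bx-(\bg\cdot\bx)\bu\big)-P\,\E[\Delta\bx\mid\cG_\ell],\label{eq:id1}\\
\bu-\bz&=-\rho\bu+\frac1N(\be-n\bu).\label{eq:id2}
\end{align}
\end{lem}
\begin{proof}
Since $P\be=0$, \eqref{eq:matrix} gives $P\Delta\bx=-\gamma P(\bb\circ\bx)$. Put $\widetilde\bx=\bx+\bg\circ\bx/N$. By \eqref{eq:drop},
\begin{equation}\label{eq:bx}
\E[b_ix_i\mid\cG_\ell]=\frac{\widetilde x_i}{2(R+n)u_i}.
\end{equation}
Therefore $-P\,\E[\Delta\bx\mid\cG_\ell]=\widetilde\bx-(\be\cdot\widetilde\bx)\bu$, which is \eqref{eq:id1}. Equation \eqref{eq:id2} follows from $N\bz=(R+n)\bu-\be$.
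\end{proof}

\section{Convergence analysis}
Throughout this section, the costs are smooth and
\begin{equation}\label{eq:hyp}
\theta\norm{f_i}_6\le\log T,\quad\text{for all }i\in\underline{n}.
\end{equation}
Constants $C$ depend only on $n$, $m$, and the $\alpha^j,\beta^j$. Until Theorem \ref{thm:gibbs}, we assume that $T$ exceeds such a constant. The truncation in \eqref{eq:drop} is then inactive, and $|g_i^j|\le\log T$. Put
\[
\eta\triangleq N^{-1/2},\qquad K\triangleq T^2,\qquad L\triangleq T\big(1+\lceil20\log N\rceil\big).
\]
A {\em window} is a set of at most $T$ consecutive indices in $[T,2K]$.

\begin{defini}[Moment bounds]
For a random variable or vector $Z$ and a deterministic $a>0$, we write $Z\prec a$, or $Z=O_\prec(a)$, if
\[
(\E|Z|^p)^{1/p}\le C_{p,\varepsilon}N^\varepsilon a,\quad\text{for all }p\ge1\text{ and }\varepsilon>0,
\]
uniformly in $T$, $\theta$, the costs, the initial state, and any indices. An event is {\em overwhelming} if its complement has probability at most $C_DN^{-D}$ for every $D$.
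\end{defini}

Such bounds can be added and multiplied, and $\log T\prec1$. They pass to maxima over $N^C$ indices, since $\E\max_r|Z_r|^p\le\sum_r\E|Z_r|^p$ and $p$ is arbitrary. Thus they also hold at random indices and on random windows within the stated ranges. If $Z\prec a$, then $\{|Z|\le N^\varepsilon a\}$ is overwhelming. Conversely, for a variable that is $O_\prec(N^C)$, it suffices to check a bound by a power of $N$ on an overwhelming event. Finally, Burkholder's inequality \cite[Theorem 21.1]{Burkholder1973} states that, for martingale differences $Z_r$ and $p\ge2$,
\begin{equation}\label{eq:burk}
\E\Big|\sum_rZ_r\Big|^p\le C_p\,\E\Big(\sum_r\E\big[|Z_r|^2\mid\cG_r\big]\Big)^{p/2}+C_p\,\E\max_r|Z_r|^p.
\end{equation}

We first average out the AIMD oscillations of one resource.

\begin{lem}[Window estimates]\label{lem:window}
For every $\ell\in[T,2K]$ and every window $I=[\ell,\ell')$,
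\begin{itemize}
\item[(i)] $\rho(\ell)\prec\eta$, \ $P(\ell)\prec N$, \ and $N^{-1}\sum_{I}\bd\prec\eta$;
\item[(ii)] $T^{-1}\sum_{I}(\bx-\bu)\prec\eta^2$;
\item[(iii)] $\dfrac{2\alpha N}{\gamma}(t_{\ell'}-t_\ell)=\ell'-\ell+O_\prec(\eta T)$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The first two bounds hold because $R$ is Poisson with mean $N$. The third follows from \eqref{eq:burk}, since the conditional variances sum to at most $qT=N$ and $\bd\prec1$.

(ii) Both $P$ and $\bu$ are Lipschitz functions of $\bS\in\R^n_+$. Hence
\begin{equation}\label{eq:var}
|\Delta P(r)|+|\Delta\bu(r)|\le C\big(\be\cdot\bs(r)+\be\cdot\bs(r-T)\big),
\end{equation}
and the sum of the right side over $I$ is $O_\prec(N)$. Summation by parts gives $\sum_IP\Delta\bx\prec N$ and $\sum_I\bu\cdot\Delta\bx\prec N$. Next,
\[
P\Delta\bx-P\,\E[\Delta\bx\mid\cG_r]=-\gamma\sum_i(b_i-\lambda_i)x_iP_i,
\]
where the column $P_i$ has norm at most $C(S_i+1)$. This martingale difference is $O_\prec(N)$, and its conditional variance is at most $C\sum_i\lambda_i(S_i+1)^2\le C(R+n)$. By \eqref{eq:burk}, its sum over $I$ is $O_\prec(\sqrt{TN})$, and $\sqrt{TN}=\eta^2T$. The first term on the right of \eqref{eq:id1} is $O_\prec(\eta^2)$. Summing \eqref{eq:id1} over $I$ proves (ii).

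(iii) Averaging \eqref{eq:aimd} with the weights $u_i$ gives
\[
\alpha(t_{r+1}-t_r)=\bu\cdot\Delta\bx+\gamma\sum_iu_ib_ix_i.
\]
The last sum lies in $[0,1]$. By \eqref{eq:bx}, its conditional mean is $(1+\bg\cdot\bx/N)/(2(R+n))=(1+O_\prec(\eta))/(2N)$. Its centered values add up over $I$ to $O_\prec(\sqrt T)$. Since $N\sqrt T=\eta T$ and $N^2\le\eta T$, the claim follows.
\end{proof}

The vector $\bz$ is not a convenient slow variable, because old samples leave the window at predictable times. Instead, we weight each sample by its remaining lifetime, as with Fisher's reproductive value in population genetics:
\[
\bw(\ell)\triangleq\frac{2}{N(T+1)}\sum_{r=1}^{T}(T+1-r)\,\bs(\ell-r).
\]
Subtracting consecutive values, we obtain
\begin{equation}\label{eq:dw}
\Delta\bw=\delta\,(\bs-q\bz),\qquad\text{where }\delta\triangleq\frac{2T}{N(T+1)}.
\end{equation}
The following deterministic lemma compares $\bz$ and $\bw$.

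\begin{lem}[Contraction of the window]\label{lem:flat}
Let $\widetilde s(r)$, for $\ell-L-T\le r<\ell$, be elements of a normed space. Form $\widetilde z$ and $\widetilde w$ from $\widetilde s$ as $\bz$ and $\bw$ are formed from $\bs$. Suppose that $\norm{\widetilde z(r)}\le A$ for $\ell-L\le r\le\ell$, and that
\[
\Big\lVert N^{-1}\sum_{I}(\widetilde s-q\widetilde z)\Big\rVert\le\varepsilon
\]
for every interval $I\subset[\ell-L,\ell)$ of length at most $T$. Then
\[
\norm{\widetilde z(\ell)-\widetilde w(\ell)}\le C(\varepsilon\log N+AN^{-3}).
\]
\end{lem}
\begin{proof}
Since $q/N=1/T$, for $\ell-L+T\le r\le\ell$ the element $\widetilde z(r)$ is within $\varepsilon$ of the mean of its $T$ predecessors. Start a random walk at $r\in[\ell-T,\ell]$, with steps uniform on $\{-1,\ldots,-T\}$, and stop it when it enters $[\ell-L,\ell-L+T)$. By Wald's identity, it makes at most $2L/T$ steps on average. So $\widetilde z(r)$ is within $2L\varepsilon/T$ of the mean of $\widetilde z$ at the stopping point.

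Divide $[\ell-L,\ell)$ into $L/T$ blocks of length $T$. The walk visits each block. Suppose that it is at $a+a'$ in the block $[a,a+T)$. If $a'\le T/2$, it jumps to each of $a-1,\ldots,a-\lfloor T/2\rfloor$ with probability $1/T$. If $a'>T/2$, it first moves to a position of the former kind with probability at least $1/2$. Hence, from all points of a block, the laws of the entry point into the next block share a mass of at least $\lfloor T/2\rfloor/(2T)\ge1/6$. The laws of the stopping point for two starting points therefore differ in total variation by at most $(5/6)^{L/T-1}\le N^{-3}$. Thus,
\[
\norm{\widetilde z(r)-\widetilde z(\ell)}\le4L\varepsilon/T+2AN^{-3},\quad\text{for }\ell-T\le r\le\ell.
\]
Finally, $\widetilde w(\ell)=\frac2{T+1}\sum_{a=1}^TN^{-1}\sum_{r=\ell-a}^{\ell-1}\widetilde s(r)$. Replacing $\widetilde s$ by $q\widetilde z$ changes this by at most $2\varepsilon$ and yields a convex combination of $\widetilde z(\ell-T),\ldots,\widetilde z(\ell-1)$.
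\end{proof}

We apply this lemma twice. The product $\rho\,(\bz-\bw)$ has size $\eta^2=1/N$, which is also the size of the cost term in \eqref{eq:drop}. It could therefore change the limiting distribution. The second application shows that its mean is smaller.

\begin{lem}[Slow variable]\label{lem:slow}
\leavevmode
\begin{itemize}
\item[(i)] For $L+T\le\ell\le\ell'\le2K$, the vectors $\overline\bx(\ell)$, $\bu(\ell)$, $\bz(\ell)$, and $\bw(\ell)$ differ by $O_\prec(\eta)$, and $\bw(\ell')-\bw(\ell)\prec\eta\,(1+(\ell'-\ell)/T)$.
\item[(ii)] Let $2L+T\le\ell\le2K$. Let $\bv$ be $\cG_{\ell-L}$-measurable, with $|\bv|\le C$ and $\bv\cdot\bw(\ell-L)=0$. Then
\[
\E\big[\rho(\ell)\,\bv\cdot(\bz(\ell)-\bw(\ell))\big]\prec\eta^3.
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) For a window $I$, we have
\begin{equation}\label{eq:split}
\frac1N\sum_I(\bs-q\bz)=\frac1N\sum_I\bd+\frac1T\sum_I(\bx-\bu)+\frac1T\sum_I(\bu-\bz).
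\end{equation}
By \eqref{eq:id2}, $\bu-\bz\prec\eta$. So \eqref{eq:split} is $O_\prec(\eta)$ by Lemma \ref{lem:window}. Since $\bz\prec1$, Lemma \ref{lem:flat} in the space $L^p$ gives $\bz(\ell)-\bw(\ell)\prec\eta$. Also, $\bz(\ell)-\overline\bx(\ell)=N^{-1}\sum_{[\ell-T,\ell)}\bd\prec\eta$. The last claim follows by summing \eqref{eq:dw} over consecutive windows.

(ii) By (i), $\bv\cdot\bu(r)=\bv\cdot(\bu(r)-\bw(\ell-L))\prec\eta$ for $\ell-L\le r\le\ell$. Then \eqref{eq:id2} gives $\bv\cdot(\bu(r)-\bz(r))\prec\eta^2$. With Lemma \ref{lem:window}(ii), we obtain, for every window $I\subset[\ell-L,\ell)$,
\begin{equation}\label{eq:vx}
\frac1T\sum_I\bv\cdot(\bx-\bz)\prec\eta^2,\qquad\frac1T\sum_I\bv\cdot\bx\prec\eta.
\end{equation}
Now $\rho(\ell)=N^{-1}\sum_{[\ell-T,\ell)}\be\cdot\bd$. Since $\bv$ is $\cG_{\ell-L}$-measurable, orthogonality of martingale differences gives
\[
\E\Big[\rho(\ell)\,\frac1N\sum_I\bv\cdot\bd\Big]=\frac1N\,\E\Big[\frac1T\sum_{I\cap[\ell-T,\ell)}\bv\cdot\bx\Big]\prec\eta^3.
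\]
Combining this with \eqref{eq:split}, \eqref{eq:vx}, and $\rho(\ell)\prec\eta$, we see that the real numbers $\widetilde s(r)=\E[\rho(\ell)\,\bv\cdot\bs(r)]$ satisfy the hypotheses of Lemma \ref{lem:flat} with $\varepsilon\prec\eta^3$ and $A\prec1$. Its conclusion is the claim.
\end{proof}

Next, we compare the clocks of the resources. Let $\tau$ be the minimum of $K$ and the first step $k$ at which $\ell^j(k)\ge L+T$ for all $j$. Put
\[
\nu^j\triangleq\frac{\alpha^j/\gamma^j}{\sum_{j'}\alpha^{j'}/\gamma^{j'}}.
\]

\begin{lem}[Event frequencies]\label{lem:clock}
We have $\tau\prec NT$. Moreover, simultaneously for all $j$ and all $\tau\le k\le k'\le K$ with $k'-k\le T$,
\[
\ell^j(k')-\ell^j(k)=\nu^j(k'-k)+O_\prec(\eta T).
\]
In particular, on an overwhelming event, any $T$ consecutive steps in $[\tau,K)$ contain at least $\nu^jT/2$ events of $\mathcal{R}^j$, and $\ell^j(K)\ge\nu^jK/4$.
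\end{lem}
\begin{proof}
Take $\min_jt_0^j=0$. For $k<\tau$, some resource has had fewer than $L+T$ events, so all pending times are at most $\overline t\,(L+T+2)$. By Lemma \ref{lem:window}(iii), on an overwhelming event every window of length $T$ of every resource takes time at least $T/(CN)$. On this event, $\ell^j(k)\le CNL$ for all $j$ and $k<\tau$. Since $k=\sum_j\ell^j(k)$, we get $\tau\prec NT$.

Between steps $k$ and $k'$, the pending times of the resources increase by amounts that differ by at most $2\overline t$. Let $t$ be this amount for $\mathcal{R}^1$. Lemma \ref{lem:window}(iii) gives $\ell^j(k')-\ell^j(k)=2Nt\,\alpha^j/\gamma^j+O_\prec(\eta T)$. These numbers sum to $k'-k$, and eliminating $t$ proves the claim.
\end{proof}

We can now identify the limiting generator. For a function $\varphi$ on $\R_+^{nm}$, write $\partial_i^j=\partial/\partial y_i^j$ and $\partial^j\varphi=(\partial_i^j\varphi)_{i\in\underline n}$, and define
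\[
\cL^j\varphi(\by)\triangleq\sum_{i=1}^n\Big[y_i^j(\partial_i^j)^2\varphi(\by)+\big(1-\theta y_i^j\nabla_jf_i(\by_i)\big)\partial_i^j\varphi(\by)\Big],\qquad\cL\triangleq\sum_{j=1}^m\nu^j\cL^j.
\]
We call $\varphi$ {\em scale-free} if $\by^j\cdot\partial^j\varphi(\by)=0$ for all $j$, whenever $\max_{j'}|\be\cdot\by^{j'}-1|<1/2$.

\begin{propos}[Averaged generator]\label{prop:gen}
Uniformly over scale-free $\varphi$ with $\norm{\varphi}_3\le1$,
\[
\frac1K\,\E\sum_{k=0}^{K-1}\cL\varphi(\bX(k))\prec\eta.
\]
\end{propos}
\begin{proof}
Let $\bW(k)=(\bw^j(\ell^j(k)))_{j\in\underline m}$. Divide the steps in $[\tau,K)$ into at most $T$ {\em stretches}, each of at most $T$ consecutive steps. By Lemma \ref{lem:slow}(i), at these steps $\bW$, $\bX$, and the estimates $(\widehat x_i^j)$ differ by $O_\prec(\eta)$, and they vary by $O_\prec(\eta)$ on each stretch.

Fix $j$, and let $\chi_\ell$ be the indicator of $\tau\le\sigma(\ell)<K$. It is $\cG_\ell$-measurable, and the indices with $\chi_\ell=1$ form an interval in $[L+T,K)$. Let $\bv(\ell)=\partial^j\varphi(\bW(\sigma(\ell)))$, and let $\varphi_{ii}$ denote $(\partial_i^j)^2\varphi$ at the same point. The pointwise estimates below are on $\{\chi_\ell=1\}$.

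At step $\sigma=\sigma(\ell)$, only block $j$ of $\bW$ moves, and it moves by \eqref{eq:dw}. Given $\cG_\ell$, the vector $\bs-q\bz$ has mean $q(\bx-\bz)$, covariance $q\diag(\bx)$, and third absolute moment $O_\prec(q)$. Since $N\delta/2=1+O(1/T)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac N{\delta q}\,\E\big[\varphi(\bW(\sigma+1))-\varphi(\bW(\sigma))\mid\cG_\ell\big]=N\bv\cdot(\bx-\bz)+\sum_ix_i\varphi_{ii}+O_\prec(\eta^2).
\end{equation}
By Lemma \ref{lem:id},
\[
N(\bx-\bz)=\be-\bg\circ\bx+(\bg\cdot\bx-n)\bu-NP\,\E[\Delta\bx\mid\cG_\ell]-N\rho\bu.
\]
Since $\varphi$ is scale-free, on an overwhelming event $\bv\cdot\bw=0$ at all indices with $\chi_\ell=1$. Hence $\bv\cdot\bu\prec\eta$, and then \eqref{eq:id2} gives $\bv\cdot\bu=\bv\cdot(\bz-\bw)+O_\prec(\eta^2)$. So the right side of \eqref{eq:taylor} equals $B_1-B_2-B_3+O_\prec(\eta)$, where
\begin{gather*}
B_1=\sum_i\big[x_i\varphi_{ii}+(1-g_ix_i)v_i\big],\\
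B_2=N\bv\cdot P\,\E[\Delta\bx\mid\cG_\ell],\qquad B_3=N\rho\,\bv\cdot(\bz-\bw).
\end{gather*}

{\em The term $B_1$.} Put $H_i(\by)=(\partial_i^j)^2\varphi(\by)-\theta\nabla_jf_i(\by_i)\,\partial_i^j\varphi(\by)$. The supremum and the Lipschitz constant of $H$ are at most $C\log T$. With $\bX=\bX(\sigma(\ell))$, we have
\[
B_1=\cL^j\varphi(\bX)+H(\bX)\cdot(\bx-\bu)+O_\prec(\eta).
\]
On a stretch, $H(\bX)$ is constant up to $O_\prec(\eta)$, and the events of $\mathcal{R}^j$ form a window. By Lemma \ref{lem:window}(ii), the middle term sums over them to $O_\prec(\eta T)$. Therefore,
\[
\sum_\ell\chi_\ell B_1=\sum_\ell\chi_\ell\,\cL^j\varphi(\bX(\sigma(\ell)))+O_\prec(\eta K).
\]

{\em The term $B_2$.} Since $P$ is symmetric and $\chi_\ell P\bv$ is $\cG_\ell$-measurable,
\[
\E\sum_\ell\chi_\ell B_2=N\,\E\sum_\ell\chi_\ell\,(P\bv)\cdot\Delta\bx.
\]
By summation by parts, the last sum is in absolute value at most
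\[
C\sum_{\ell=T}^{K}|\Delta P(\ell)|+C\max_{T\le\ell\le K}|P(\ell)|\Big(1+\sum_{k=\tau}^{K-1}|\bW(k+1)-\bW(k)|\Big).
\]
The first sum here is $O_\prec(qK)$ by \eqref{eq:var}, and the second is $O_\prec(\delta qK)$ by \eqref{eq:dw}. Hence $\E\sum_\ell\chi_\ell B_2\prec NqK=\eta^2K$.

{\em The term $B_3$.} Let $\widetilde\bv(\ell)=\bv(\ell-L)$ if $\chi_{\ell-L}=1$ and $\bv(\ell-L)\cdot\bw(\ell-L)=0$, and let $\widetilde\bv(\ell)=0$ otherwise. It vanishes unless $2L+T\le\ell<K+L$. Lemma \ref{lem:slow}(ii) gives
\[
\E\sum_\ell N\rho\,\widetilde\bv\cdot(\bz-\bw)\prec\eta K.
\]
There are at most $2L$ indices with $\chi_\ell\ne\chi_{\ell-L}$. If both indicators equal one, then on an overwhelming event $\widetilde\bv(\ell)=\bv(\ell-L)$ and, by Lemma \ref{lem:clock}, $\sigma(\ell)-\sigma(\ell-L)\le CL$. Each resource then has at most $CL$ events between these two steps, so Lemma \ref{lem:slow}(i) gives $\bv(\ell)-\widetilde\bv(\ell)\prec\eta$. Since $N\rho\,(\bz-\bw)\prec1$, we conclude that $\E\sum_\ell\chi_\ell B_3\prec\eta K+L\prec\eta K$.

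Now multiply \eqref{eq:taylor} by $\chi_\ell$, sum over $\ell$ and $j$, and take expectations. The left side telescopes to $\frac N{\delta q}\E[\varphi(\bW(K))-\varphi(\bW(\tau))]=O(N^4)$, and $N^4\le\eta K$. Thus,
\[
\E\sum_{k=\tau}^{K-1}\cL^{J_k}\varphi(\bX(k))\prec\eta K.
\]
On each stretch, every $\cL^j\varphi(\bX)$ is $O_\prec(1)$ and is constant up to $O_\prec(\eta)$. By Lemma \ref{lem:clock}, replacing $\cL^{J_k}$ by $\cL$ changes the sum over a stretch by $O_\prec(\eta T)$. The steps before $\tau$ contribute $O_\prec(NT)$, and $NT\le\eta K$.
\end{proof}

It remains to solve the Poisson equation for $\cL$, which degenerates on the boundary of $\cY$. We avoid the boundary through the classical representation of the Wright--Fisher diffusion as the image of a diffusion on a sphere. We use the following standard regularity result \cite[Chapter 9]{Gilbarg2001}. Let $M$ be a compact Riemannian manifold without boundary, with Laplacian $\Delta_M$, and let $1<p<\infty$ and $r\ge0$. If $\Phi\in W^{1,p}$ and $\Delta_M\Phi\in W^{r,p}$, then $\Phi\in W^{r+2,p}$, and
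\begin{equation}\label{eq:elliptic}
\norm{\Phi}_{W^{r+2,p}}\le C_{M,r,p}\big(\norm{\Delta_M\Phi}_{W^{r,p}}+\norm{\Phi}_{L^p}\big).
\end{equation}

\begin{lem}[Poisson equation]\label{lem:poisson}
For every $h:\R^{nm}\to\R$ with $\norm{h}_6<\infty$, there is a scale-free $\varphi$ such that $\cL\varphi=h-\pi_\theta(h)$ on $\cY$, and
\[
\norm{\varphi}_3\le C(\log T)^Ce^{\theta\osc F}\norm{h}_6 .
\]
\end{lem}
\begin{proof}
Let $M$ be the product of $m$ unit spheres of $\mathbb{C}^n$, with the metric of sphere $j$ multiplied by $4/\nu^j$. The map $\Pi(\zeta)_i^j=|\zeta_i^j|^2$ carries the normalized volume of $M$ to $d\by$. Put $V=\theta(F-\min_{\cY}F)\circ\Pi$ and $\widetilde h=h\circ\Pi-\pi_\theta(h)$, so that $\int_Me^{-V}\widetilde h=0$. By the Poincar\'e inequality and the Lax--Milgram theorem, there is a unique $\Phi\in W^{1,2}(M)$ of mean zero such that
\[
\int_Me^{-V}\langle\nabla\Phi,\nabla\psi\rangle=-\int_Me^{-V}\widetilde h\,\psi,\quad\text{for all }\psi\in W^{1,2}(M).
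\]
That is, $\Delta_M\Phi=\widetilde h+\langle\nabla V,\nabla\Phi\rangle$. Taking $\psi=\Phi$ and using $0\le V\le\theta\osc F$, we get $\norm{\Phi}_{W^{1,2}}\le Ce^{\theta\osc F}\norm{h}_6$. By \eqref{eq:hyp} and \eqref{eq:elliptic},
\[
\norm{\Phi}_{W^{r+2,p}}\le C_p\big(\norm{h}_6+\log T\,\norm{\Phi}_{W^{r+1,p}}\big),\quad\text{for }0\le r\le5.
\]
A bounded number of applications with $r=0$, each followed by the Sobolev embedding, bounds $\Phi$ in $W^{1,p}$ for some $p>\dim M$. We then take $r=0,\ldots,5$ and use $W^{7,p}\subset C^6$. This bounds the $C^6$ norm of $\Phi$ by $C(\log T)^Ce^{\theta\osc F}\norm{h}_6$.

Extend $\Phi$ to $\mathbb{C}^{nm}$ as $\Phi(\zeta^1/|\zeta^1|,\ldots,\zeta^m/|\zeta^m|)\prod_j\omega(|\zeta^j|^2)$, where $\omega$ is smooth, equals one on $[1/2,3/2]$, and is supported in $(1/4,2)$. By uniqueness, $\Phi$ is unchanged when a coordinate is multiplied by a complex number of modulus one. So $\Phi=\varphi\circ\Pi$ for a function $\varphi$ on $\R_+^{nm}$.

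To bound $\varphi$, we use Whitney's argument \cite{Whitney1943}. On real vectors, $\Phi$ is even in each coordinate. If $G$ is even in the coordinate $a$, its derivative with respect to $a^2$ is $G'(a)/(2a)=\frac12\int_0^1G''(ta)\,dt$. This is again even in each coordinate, with two fewer derivatives. Three applications give $\norm{\varphi}_3\le C\norm{\Phi}_6$.

Where all $|\zeta^j|^2$ lie in $(1/2,3/2)$, the function $\Phi$ is homogeneous of degree zero in each $\zeta^j$. Hence $\varphi$ is scale-free, and on each unit sphere the spherical gradient and Laplacian of $\Phi$ equal the Euclidean ones. The chain rule now gives
\begin{gather*}
\Delta_M\Phi=\sum_{i,j}\nu^j\big(y_i^j(\partial_i^j)^2\varphi+\partial_i^j\varphi\big),\\
\langle\nabla V,\nabla\Phi\rangle=\theta\sum_{i,j}\nu^jy_i^j\,\nabla_jf_i(\by_i)\,\partial_i^j\varphi,
\end{gather*}
at $\by=\Pi(\zeta)$. Therefore $\cL\varphi=h-\pi_\theta(h)$ on $\cY$.
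\end{proof}

\begin{thm}[Convergence to the Gibbs distribution]\label{thm:gibbs}
There is a constant $C$, depending only on $n$, $m$, and the $\alpha^j,\beta^j$, with the following property. Run the fixed-window algorithm with $T\ge2$ and smooth costs satisfying $\theta\norm{f_i}_6\le\log T$ for all $i$. Let $\norm{h}_6\le1$, and put
\[
\varepsilon_T\triangleq Ce^{\theta\osc F}\,T^{-1/7},\qquad\overline h_k\triangleq\frac1k\sum_{k'=0}^{k-1}h(\bX(k')).
\]
Then, for every initial state,
\begin{itemize}
\item[(i)] $|\E\,\overline h_{T^2}-\pi_\theta(h)|\le\varepsilon_T$;
\item[(ii)] $\mathbb{P}\big(|\overline h_{rT^2}-\pi_\theta(h)|>\varepsilon_T+a\big)\le2e^{-ra^2/8}$, for all integers $r\ge1$ and all $a>0$;
\item[(iii)] $\limsup_{k\to\infty}|\overline h_k-\pi_\theta(h)|\le\varepsilon_T$, almost surely.
\end{itemize}
Moreover, under every invariant probability measure of the Markov chain, the mean of $h(\bX)$ is within $\varepsilon_T$ of $\pi_\theta(h)$.
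\end{thm}
\begin{proof}
(i) By enlarging $C$, we may assume that $T$ is large. Take $\varphi$ from Lemma \ref{lem:poisson}, divide it by the bound given there, and apply Proposition \ref{prop:gen}. This yields $\E\,\overline h_K-\pi_\theta(h)\prec\eta\,e^{\theta\osc F}$. Since $N^{1/14}\eta=T^{-1/7}$, (i) follows. Integrating (i) over the initial state gives the statement on invariant measures.

(ii) Divide the steps into $r$ blocks of length $T^2$. By (i) and the Markov property, the conditional mean of each block average, given the earlier blocks, is within $\varepsilon_T$ of $\pi_\theta(h)$. Each block average differs from its conditional mean by at most $2$. The Azuma--Hoeffding inequality gives (ii).

(iii) Apply the Borel--Cantelli lemma to (ii), for each rational $a>0$. An incomplete block does not affect the limit.
\end{proof}

\section{Global optimality and strategyproofness}
For a continuous function $G$ on $\cY$, let $\Psi_\theta(G)\triangleq-\theta^{-1}\log\int_{\cY}e^{-\theta G}\,d\by$.

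\begin{lem}[Low temperature]\label{lem:free}
Let $G$ be $\Lambda$-Lipschitz on $\cY$, let $\theta\ge2$, and let $\pi$ be the probability measure with density proportional to $e^{-\theta G}$. Then
\[
\min G\le\pi(G)\le\Psi_\theta(G)\le\min G+C\big(\Lambda\theta^{-2}+\theta^{-1}\log\theta\big).
\]
\end{lem}
\begin{proof}
The first inequality is clear. The quantity $\theta(\Psi_\theta(G)-\pi(G))$ is the relative entropy of $\pi$ with respect to $d\by$, so it is non-negative. For the last inequality, shrink $\cY$ by the factor $\theta^{-2}$ about a minimizer. The resulting subset has measure $\theta^{-2m(n-1)}$, and $G\le\min G+C\Lambda\theta^{-2}$ on it.
\end{proof}

\begin{corol}[Fixed window]\label{cor:fixed}
Let the costs be smooth with $\norm{f_i}_6\le B$ for all $i$, where $B>0$, and take $\theta=\log T/(28nB)$. For all sufficiently large $T$ and every initial state, the fixed-window algorithm satisfies, almost surely,
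\[
\limsup_{k\to\infty}\frac1k\sum_{k'=0}^{k-1}F(\bX(k'))\le\min_{\cY}F+C_B\,\frac{\log\log T}{\log T},
\]
where $C_B$ depends only on $B$, $n$, $m$, and the $\alpha^j,\beta^j$.
\end{corol}
\begin{proof}
Condition \eqref{eq:hyp} holds, and $e^{\theta\osc F}\le T^{1/14}$. Apply Theorem \ref{thm:gibbs}(iii) to $h=F/(nB)$, and then Lemma \ref{lem:free}.
\end{proof}

We now return to general costs. With the Gibbs distribution in place of $\mu_T$, the charge \eqref{eq:charge} is the payment of Huang and Kannan \cite{Huang2012}. It takes this local form because a ratio of partition functions can be written as an expectation, an identity due to Zwanzig \cite{Zwanzig1954}.

\begin{thm}[Global optimum and VCG payments]\label{thm:main}
Let Assumption \ref{ass} hold, and run the growing-window algorithm from any initial state. Then, almost surely,
\begin{itemize}
\item[(i)] every weak limit point of $(\mu_T)$ is supported on $\cY^*$, and
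\[
\lim_{k\to\infty}\frac1k\sum_{k'=0}^{k-1}\dist\big(\bX(k'),\cY^*\big)=0;
\]
\item[(ii)] along every subsequence on which $\mu_T\to\mu$ weakly, the charges satisfy $c_{i,T}\to\mu(F_{-i})-\min_{\cY}F_{-i}$ for all $i$, so that the limit is a VCG outcome;
\item[(iii)] if Problem \ref{prob} has a unique solution $\by^*$, then, for all $j$ and $i$,
\[
\lim_{\ell\to\infty}\frac1\ell\sum_{r=0}^{\ell-1}\bx^j(r)=\by^{*j},\qquad\lim_{T\to\infty}c_{i,T}=F_{-i}(\by^*)-\min_{\cY}F_{-i}.
\]
\end{itemize}
\end{thm}
\begin{proof}
Write $\theta=\theta_T$. The function $\underline f_{i,T}$ in \eqref{eq:smooth} is $\theta$-Lipschitz and takes values in $[0,\theta]$, and the same is true of $f_{i,T}$. Also,
\[
|f_{i,T}-\underline f_{i,T}|\le\theta^{-1},\qquad\norm{f_{i,T}}_6\le C\theta^{11}.
\]
Since $\log T=\theta^{13}$, condition \eqref{eq:hyp} holds for large $T$. Let $F_T$, $F_{-i,T}$, and $\pi^T$ be the social cost, the cost of the other agents, and the Gibbs distribution for $\theta_T$ and the costs $f_{i,T}$. Then $\theta\osc F_T\le n\theta^2=o(\log T)$.

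Let $h_T$ be $f_{i,T}$ or $e^{\theta f_{i,T}}$, for some $i$. In either case $\norm{h_T}_6\le T^{o(1)}$. Apply Theorem \ref{thm:gibbs}(ii) to epoch $T$, conditionally on its initial state, with $r=T$ and $a=T^{-1/7}$. The exceptional probabilities $2\exp(-T^{5/7}/8)$ are summable. So, almost surely, for all these choices,
\begin{equation}\label{eq:close}
\mu_T(h_T)-\pi^T(h_T)\to0.
\end{equation}

By lower semicontinuity, $\underline f_{i,T}$ increases to $f_i$ pointwise on $[0,1]^m$. For an increasing sequence of continuous functions on a compact set, the minima converge to the minimum of the limit. Hence $\min_{\cY}F_T\to F^*$ and $\min_{\cY}F_{-i,T}\to\min_{\cY}F_{-i}$. Lemma \ref{lem:free}, with $\Lambda=n\theta$, and \eqref{eq:close} now give
\begin{equation}\label{eq:limits}
\mu_T(F_T)\to F^*,\qquad\Psi_\theta(F_T)\to F^*,\qquad\Psi_\theta(F_{-i,T})\to\min_{\cY}F_{-i}.
\end{equation}

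(i) Suppose that $\mu_T\to\mu$ along a subsequence. For $T\ge T_0$, we have $f_{i,T}\ge\underline f_{i,T_0}-\theta_T^{-1}$. So $\liminf\mu_T(f_{i,T})\ge\mu(\underline f_{i,T_0})$, and monotone convergence gives
\begin{equation}\label{eq:liminf}
\liminf\mu_T(f_{i,T})\ge\mu(f_i),\quad\text{for all }i.
\end{equation}
Summing over $i$ and using \eqref{eq:limits}, we get $\mu(F)\le F^*$. Thus $\mu$ is supported on $\cY^*$. By weak compactness, $\mu_T(\dist(\cdot,\cY^*))\to0$ along the whole sequence. Epoch $T$ has $T^3$ steps, while the earlier epochs together have order $T^4$ steps. This proves (i).

(ii) Along the same subsequence, $\sum_i\mu_T(f_{i,T})\to F^*=\sum_i\mu(f_i)$. Together with \eqref{eq:liminf}, this forces $\mu_T(f_{i,T})\to\mu(f_i)$ for each $i$. By the definition of the Gibbs distribution,
\[
\frac1\theta\log\pi^T\big(e^{\theta f_{i,T}}\big)=\Psi_\theta(F_T)-\Psi_\theta(F_{-i,T}).
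\]
Since $e^{\theta f_{i,T}}\ge1$, by \eqref{eq:close} the left side changes by $o(1)$ when $\pi^T$ is replaced by $\mu_T$. Therefore,
\[
c_{i,T}\to F^*-\min_{\cY}F_{-i}-\mu(f_i)=\mu(F_{-i})-\min_{\cY}F_{-i}.
\]

(iii) By (i), $\mu_T$ converges to the point mass at $\by^*$, so the limit of the charges follows from (ii). Also, the sum of $|\bX(k)-\by^*|$ over epoch $T$ is $o(T^3)$. Over the events of $\mathcal{R}^j$ in this epoch, the sums of $\overline\bx^j(\ell)$ and of $\bx^j(\ell)$ differ by $O(T)$, since only the terms within $T$ of the ends receive different weights. Hence the sum of $\bx^j(\ell)-\by^{*j}$ over these events is $o(T^3)$.

Apply Lemma \ref{lem:clock} to each of the $T$ blocks of $T^2$ steps in the epoch. By the Borel--Cantelli lemma, almost surely every sufficiently late epoch $T$ contains at least $\nu^jT^3/4$ events of $\mathcal{R}^j$. Thus, if event $\ell$ lies in epoch $T$, then $\ell$ has order $T^4$, whereas $\sum_{r<\ell}(\bx^j(r)-\by^{*j})=o(T^4)+O(T^3)$. This proves (iii).
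\end{proof}

We call a limit point $(\mu,c_1,\ldots,c_n)$ of $(\mu_T,c_{1,T},\ldots,c_{n,T})$ a {\em limit outcome}. By weak compactness and Theorem \ref{thm:main}(ii), limit outcomes exist almost surely. An agent with true cost $f_i$ has the {\em loss} $\mu(f_i)+c_i$ in such an outcome.

\begin{corol}[Strategyproofness]\label{cor:truth}
Fix the costs used by the agents other than $i$, whether truthful or not. Consider two runs of the growing-window algorithm, in which agent $i$ uses its true cost $f_i$ and another cost $f_i'$, respectively, for both its drop probabilities and its charge. Suppose that both cost profiles satisfy Assumption \ref{ass}. Then, almost surely, the loss of agent $i$ in every limit outcome of the first run is at most its loss in every limit outcome of the second.
\end{corol}
\begin{proof}
This is the argument of Groves \cite{Groves1973}. By Theorem \ref{thm:main}(ii), in either run the loss equals $\mu(f_i+F_{-i})-\min_{\cY}F_{-i}$. The last term does not depend on the cost used by agent $i$. In the first run, $\mu$ is supported on the minimizers of $f_i+F_{-i}$, by Theorem \ref{thm:main}(i).
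\end{proof}

\section{Conclusion}
With sampled window averages and the drop probability \eqref{eq:drop}, finite-averaging AIMD approximately samples the Gibbs distribution of a smooth social cost. With growing windows, the capacity bits suffice to reach the global optimum and the VCG payments in the limit, for all costs satisfying Assumption \ref{ass}. Three questions remain. First, our proof uses the Poisson sampling noise, and it does not determine the limit for exact window averages. Second, our bound on the excess cost is only logarithmic, and its constants depend on $n$ and $m$. Problem \ref{prob} contains NP-hard problems, but faster rates may hold for structured costs. Third, Corollary \ref{cor:truth} covers false costs, but it does not cover agents who depart from the back-off rule or falsify their charge.

\end{document}
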